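\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Minimax Analysis of Nearest Neighbor Methods\\ for Local Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local anomaly is an observation that is far from every normal population relative to the spread of that population. We determine how well such anomalies can be ranked without labels in Huber's contamination model, with no assumption on dimension or density. The normal distribution is a mixture of arbitrary, possibly overlapping components in a metric space, and the distance from each anomaly to each component exceeds $\lambda$ times the diameter of that component. We first show that nearest-neighbor (NN) distances, the distance-to-measure and the Local Outlier Factor can all fail with three components, however large $\lambda$ is. We then prove that dimension-free detection is possible exactly when $\lambda\ge1$. For $K$ components and $\lambda=1$, the minimax value of $1-\mathrm{AUC}$ is of order $\min\{1,2^K(\varepsilon+1/n)\}$, where $\varepsilon$ is the contamination level. It is attained by an NN tournament with no tuning parameters. If all components have weight at least $m$ and $\lambda>1$, the factor $2^K$ becomes $m^{-\lceil 1/\log_2\lambda\rceil}$, again with a matching lower bound and a polynomial-time NN procedure. In Euclidean space the exponent is halved as $\lambda\downarrow1$, and it drops to one at $\lambda=\sqrt2$.
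\end{abstract}

\section{Introduction}

An unsupervised anomaly detector receives an unlabeled sample and orders it, aiming to place the few anomalous observations first. When the normal data consist of several populations with different spreads, no single distance scale identifies the anomalies. A point at a modest distance from a tight cluster can be highly unusual, even though it has closer neighbors than any member of a diffuse cluster. Breunig et al.\ \cite{LOF} called such points local outliers.

Nearest-neighbor (NN) detectors fall into two main groups. Distance scores, such as $k^{\mathrm{th}}$NN \cite{kthNN}, $k$NN \cite{kNN} and the distance-to-measure (DTM) \cite{DTM}, use one scale for the whole sample. Local scores compare a point with its neighbors. They include the Local Outlier Factor (LOF) \cite{LOF}, its DTM analogue $\mathrm{DTMF}_2$ \cite{GAR}, and scores based on reverse neighbors \cite{ODIN,antihub,CFOF}. Gu, Akoglu and Rinaldo \cite{GAR} found LOF and $\mathrm{DTMF}_2$ strongest on their datasets of highest dimension. They also gave examples in which distance scores miss local anomalies and LOF misses clustered ones. This leaves open which local anomalies can be found at all, by which method, and at what cost in the dimension.

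Existing guarantees address other questions. The semi-supervised results of \cite{Hero,ZS} concern density level sets in a fixed dimension. Cai et al.\ \cite{BRDAD} bound the AUC regret of a bagged NN score for a Lipschitz density on a cube with uniform contamination. Jiang and Zhou \cite{JZ} analyze the NN heuristic through a robust clustering objective. Wilkinghoff and Tan \cite{WT} bound the AUC by moments of the score, and study local normalization under a small-ball expansion. The closest work is \cite{GAR}, which allows arbitrary contamination and proves that the DTM separates the anomalies from a core of the normal support. That result measures the separation and the small-ball probabilities on one common scale. We know of no earlier minimax result for local anomalies.

In this paper we keep the contamination model of \cite{GAR} and make the separation relative: the distance from an anomaly to a normal component must exceed $\lambda$ times the diameter of that component. Nothing else is assumed about the shapes or positions of the components, or about the arrangement of the anomalies. We show that the minimax value of $1-\mathrm{AUC}$ is of order $\min\{1,N(\varepsilon+1/n)\}$, with $N$ as in Table~\ref{tab}. The upper bounds come from two NN procedures that run in polynomial time. The lower bounds hold for all procedures.

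\begin{table}[h]
\centering
\caption{The factor $N$, in the worst case over spaces of any dimension.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Normal components & Separation & Spaces & $N$\\
\midrule
one & $\lambda<1$ & metric or Euclidean & unbounded\\
$K$, any weights & $\lambda=1$ & metric or Euclidean & $2^K$\\
weights $\ge m$ & $\lambda=1$ & metric & $2^{\Theta(1/m)}$\\
weights $\ge m$ & $\lambda>1$ & metric & $m^{-\lceil 1/\log_2\lambda\rceil}$\\
weights $\ge m$ & $\lambda\downarrow1$ & Euclidean & $m^{-(1+o(1))/(2\log_2\lambda)}$\\
weights $\ge m$ & $2^{1/4}<\lambda<\sqrt2$ & Euclidean & $m^{-2}$\\
weights $\ge m$ & $\lambda>\sqrt2$ & Euclidean & $m^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from other areas. Repeatedly deleting one of the two closest points is a heuristic for dispersion problems \cite{Erkut}, and choosing an endpoint of an edge at random is a standard device for vertex cover \cite{Pitt}. Packing NN balls in order of their radii is used in \cite{CDG,JKL}. The constant $\sqrt2$ enters through Rankin's argument \cite{Rankin}, and our subsampling step follows Clarkson and Shor \cite{CS}. Our separation condition resembles strict separation in clustering \cite{BBV}, but we impose no separation between clusters, so the clusters themselves need not be recoverable.

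\section{Performance of Standard NN-methods on Local Anomalies}

We start with a fixed sample in a metric space with distance $\rho$. Repeated values count as different sample points.

\begin{defn}[Separated sample]
A sample with set of anomalies $A$ is \emph{$(K,\lambda)$-separated} if its normal points can be partitioned into at most $K$ clusters $C_j$ such that
\[
\rho(x,y)>\lambda\diam(C_j)\qquad\text{for all } j,\ x\in A,\ y\in C_j .
\]
\end{defn}

One might expect LOF to handle such samples once $\lambda$ is large. It does not, even with three clusters. The scores in the next statement are recalled in Appendix~\ref{app:def}.

\begin{prop}\label{prop:fail}
Let $\lambda\ge1$, $k_0,n_1\ge1$ and $n>n_1+2k_0+2$. There is a $(3,\lambda)$-separated sample of size $n$ in $\R^{n+1}$, with $n_1$ anomalies, that has the following property. For every number of neighbors $k\le k_0$, the DTM of every order, $\mathrm{DTMF}_2$ and $\mathrm{LOF}$ all place $n-n_1-2k_0-2$ normal points ahead of every anomaly.
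\end{prop}

The sample contains two congruent tight clusters. One is surrounded by the anomalies, and the other by a large diffuse normal population. In high dimension the tight cluster supplies all the neighbors of the diffuse one, so every diffuse point looks like a local anomaly. For $k=0.03n$, the value used in \cite{GAR}, and one percent contamination, about $93\%$ of the sample precedes the first anomaly. On the same sample, the tournament of the next section reaches the $j$th anomaly by position $8j$ in expectation.

\section{Theoretical Analysis}

We now define the model and the risk, introduce the two procedures, and show that they are minimax optimal. Proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Problem Setup}

Let $(\mathcal X,\rho)$ be a separable metric space. We observe $n\ge2$ independent draws $X_1,\dots,X_n$ from the Huber model \cite{Huber}
\[
P=(1-\varepsilon)P_0+\varepsilon P_1,\qquad 0<\varepsilon\le 1/4 .
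\]
Observations drawn from $P_0$ are normal and those drawn from $P_1$ are anomalous. Their numbers are $n_0$ and $n_1$, and the labels are not observed. Write $S_1$ for the support of $P_1$. We use the following assumptions.

\begin{itemize}
\item \textbf{Assumption (A0):} $P_0=\sum_j w_jQ_j$ is a finite mixture of probability distributions $Q_j$ with supports $S_{0j}$.
\item \textbf{Assumption (A1):} $\rho(x,y)>\lambda\diam(S_{0j})$ for all $j$, $x\in S_1$ and $y\in S_{0j}$.
\item \textbf{Assumption (A2):} $w_j\ge m$ for all $j$.
\end{itemize}

Let $\cP_K$ be the class of models satisfying (A0) with at most $K$ components and (A1) with $\lambda=1$. Let $\cP_{m,\lambda}$ be the class satisfying (A0)--(A2); its members have at most $1/m$ components. The components may overlap, be nested, and have unrelated scales and dimensions.

These classes contain the setting of \cite{GAR} with a uniform $(a,b)$-condition. Suppose that the support $S_0$ of $P_0$ is at distance $\eta$ from $S_1$, and that $P_0(B(x,r))\ge\min\{1,ar^b\}$ for all closed balls centered in $S_0$. The Voronoi cells in $S_0$ of a maximal subset with pairwise distances greater than $\eta/5$ have diameter at most $2\eta/5$ and mass at least $m=\min\{1,a(\eta/10)^b\}$. The model therefore belongs to $\cP_{m,2}$.

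\begin{defn}[Ranking risk]
A procedure is a possibly randomized map from the sample to an ordering of it. Let $U$ be the number of pairs of a normal and an anomalous point in which the normal point comes first. The risk of the procedure is
\[
R=\frac{\E U}{\E[n_0n_1]}=\frac{\E U}{n(n-1)\varepsilon(1-\varepsilon)} .
\]
For a class $\cP$, let $\cR(\cP)$ be the supremum over spaces $\mathcal X$ of the minimax risk $\inf\sup_{\cP}R$ on $\mathcal X$. Let $\cR_{\mathrm E}(\cP)$ be the same supremum taken over the Euclidean spaces $\R^d$, $d\ge1$.
\end{defn}

Thus $R$ is the probability that a normal point precedes an anomalous one, that is, one minus the AUC.

\subsection{Rank bounds for two NN procedures}

Both procedures are built from a \emph{selection rule}, which picks one point from any non-empty subset $T$ of the sample. To rank the sample, we select a point, put it first, remove it, and repeat with fresh randomness. Write $\tau_j$ for the position of the $j$th anomaly to appear. In this subsection the sample is fixed, and expectations refer to the randomness of the rule.

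\begin{defn}[NN tournament]
Declare all points of $T$ alive. Go through the pairs of points of $T$ in order of non-decreasing distance, with ties broken in a fixed way. Whenever both points of the current pair are alive, they play a match, and a fair coin decides which one is eliminated. Select the single survivor.
\end{defn}

Every match is played between mutual nearest neighbors among the living points. Once the pairs are sorted, a selection takes $O(n^2)$ operations. The rule has no parameters and uses only the order of the distances.

\begin{theorem}\label{thm:tour}
For a $(K,1)$-separated sample, the tournament selects an anomaly with probability at least $2^{-K}$ from every subset that contains one. Consequently,
\[
\E\tau_j\le 2^Kj,\qquad j=1,\dots,n_1 .
\]
\end{theorem}

A normal point can meet an anomaly only when it is the last survivor of its cluster. The anomalies as a group therefore need to win at most $K$ matches, whatever their number and arrangement.

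\begin{remark}
The proof does not use the triangle inequality. It needs only a symmetric dissimilarity under which each normal point is closer to the other members of its cluster than to any anomaly. It also yields a Kraft-type inequality. If $\chi(x)$ is the least $K$ for which the sample is $(K,1)$-separated with $A=\{x\}$, then $\sum_x2^{-\chi(x)}\le1$, because the selection probabilities sum to one.
\end{remark}

When the clusters are large and $\lambda>1$, the dependence on their number becomes polynomial. Let $r(y)$ be the smallest radius for which the closed ball around $y$ contains at least $k$ sample points, counting $y$. These radii are computed once, on the whole sample.

\begin{defn}[NN coloring]
Fix positive integers $k,K,J$ and $\lambda>1$. Order $T$ by non-increasing $r$, with ties broken in a fixed way. In round $\ell=1,\dots,J$, go through $T$ in this order. For the current point $x$, let $G_\ell(x)$ be the set of earlier points $y$ such that
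\[
c_i(y)=c_i(x)\ \text{ for all } i<\ell\qquad\text{and}\qquad \rho(x,y)\le\lambda^\ell r(y).
\]
Give $x$ the least color $c_\ell(x)\in\{0,1,2,\dots\}$ not received in round $\ell$ by a point of $G_\ell(x)$. After the last round, select a point uniformly from the list
\[
\{x\in T:\ c_1(x)=0,\ c_2(x)+\dots+c_J(x)\le K\}.
\]
\end{defn}

The list is never empty, since the first point receives only the color $0$. A selection takes $O(Jn^2)$ operations.

\begin{theorem}\label{thm:color}
Suppose that the sample is $(K,\lambda)$-separated and that each cluster has at least $k$ points. Set
\[
N=\kappa\,\frac nk\binom{K+J-1}{J-1},\qquad
\kappa=\begin{cases}1&\text{if }\lambda^J\ge2,\\[2pt]
\dfrac{\lambda^{2J}}{\lambda^{2J}-2}&\text{if }\sqrt2<\lambda^J<2\text{ and }\mathcal X\text{ is a Hilbert space.}\end{cases}
\]
In either case the list has at most $N$ points, and it contains an anomaly whenever $T$ does. Consequently $\E\tau_j\le Nj$ for $j=1,\dots,n_1$.
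\end{theorem}

Real data may contain stray normal points, and anomalies that are not separated. The next result guarantees the rank of one point while allowing $t$ others to be arbitrary.

\begin{corollary}\label{cor:robust}
Suppose that, after deleting at most $t$ points other than $x$, the sample satisfies the hypothesis of Theorem~\ref{thm:tour} or Theorem~\ref{thm:color} with $A=\{x\}$. Modify the corresponding rule so that it first retains each point of $T$ independently with probability $1/(t+1)$, and selects arbitrarily if none is retained. Then the expected position of $x$ is at most $e(t+1)2^K$ or $e(t+1)N$, respectively.
\end{corollary}

\subsection{Local anomaly detection: minimax guarantees}

We now return to random samples. For $N\ge1$, write
\[
\Psi(N)=\min\{1,\ N(\varepsilon+1/n)\}.
\]
Our first result locates the threshold for dimension-free detection and gives the risk at that threshold.

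\begin{theorem}\label{thm:K}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] In every space and for every model in $\cP_K$, the tournament has
\[
R\le\frac{2^K-1}{1-\varepsilon}\Big(\frac\varepsilon2+\frac1{n-1}\Big).
\]
\item[(b)] On the real line, every procedure has $\sup_{\cP_K}R\ge\Psi(2^K-1)/32$. If $2^K\varepsilon\le1/2$, it also has
\[
\sup_{\cP_K}R\ge\frac{2^K-2}{1-\varepsilon}\cdot\frac\varepsilon2 .
\]
\item[(c)] If $\lambda<1$, then $\cR_{\mathrm E}(\cP_{1,\lambda})\ge1/32$ for all $n$ and $\varepsilon$, although $P_0$ has a single component.
\end{enumerate}
\end{theorem}

Hence $\cR(\cP_K)$ and $\cR_{\mathrm E}(\cP_K)$ are both of order $\Psi(2^K)$. When $2^K\varepsilon\le1/2$ and $n\varepsilon\to\infty$, the upper and lower bounds agree up to the factor $(2^K-1)/(2^K-2)+o(1)$. At $\lambda=1$ the real line is thus essentially as hard as any metric space, and the tournament attains this risk without knowing $K$ or $\varepsilon$.

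The lower bound in (b) uses components of small weight. The next theorem gives the exact effect of excluding them.

\begin{theorem}\label{thm:stair}
Let $\lambda>1$ and $J=\lceil1/\log_2\lambda\rceil$. There are positive constants $c,C,m_0$, depending only on $\lambda$, such that for $m\le m_0$ and $n\ge32m^{-1}\log(1/m)$,
\[
c\,\Psi(m^{-J})\le\cR(\cP_{m,\lambda})\le C\,\Psi(m^{-J}).
\]
The upper bound is attained by the coloring rule with $k=\lceil mn/4\rceil$ and $K=\lfloor1/m\rfloor$. The lower bound holds in $(\R^d,\|\cdot\|_\infty)$ for large $d$. For $\lambda=1$ and $m\le1/24$,
\[
\tfrac1{32}\Psi\big(2^{\lfloor1/(12m)\rfloor}\big)\le\cR(\cP_{m,1})\le3\,\Psi\big(2^{1/m}\big).
\]
\end{theorem}

The exponent is a staircase in $\lambda$, with a step at each of $2,\ 2^{1/2},\ 2^{1/3},\dots$. In the stated range, the risk can be made to vanish in all metric spaces exactly when $\varepsilon=o(m^J)$ and $nm^J\to\infty$. For $\lambda\ge2$ the first condition parallels the requirement in \cite{GAR} that the mass parameter of the DTM exceed $\varepsilon$. For $\lambda<2$ it is polynomially more demanding, and no method can avoid it.

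Euclidean geometry lowers the exponent.

\begin{theorem}\label{thm:euc}
Let $\lambda>1$, and let $J_{\mathrm E}$ be the least integer with $\lambda^{J_{\mathrm E}}>\sqrt2$. There are an integer $J'\geq1$ and positive constants $c,C,m_0$, depending only on $\lambda$, such that for $m\le m_0$ and $n\ge32m^{-1}\log(1/m)$,
\[
c\,\Psi(m^{-J'})\le\cR_{\mathrm E}(\cP_{m,\lambda})\le C\,\Psi(m^{-J_{\mathrm E}}).
\]
Here $J'=J_{\mathrm E}=1$ for $\lambda>\sqrt2$, and $J'=J_{\mathrm E}=2$ for $2^{1/4}<\lambda<\sqrt2$. Moreover, $J'/J_{\mathrm E}\to1$ as $\lambda\downarrow1$.
\end{theorem}

\subsection{Illustrative examples}

Distances concentrate in high dimension, so a margin $\lambda>1$ is a strong requirement there. The following application shows what is gained by reaching $\lambda=1$. Write $\|\Sigma\|$ for the operator norm.

\begin{corollary}[Gaussian mixtures]\label{cor:gauss}
Let $P_0=\sum_{j\le K}w_j\mathcal N(\mu_j,\Sigma_j)$ on $\R^d$, with arbitrary weights, means and covariances, and let $\delta\in(0,1)$. Suppose that every $x\in S_1$ satisfies
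\[
\|x-\mu_j\|>\sqrt{\tr\Sigma_j}+5\sqrt{\|\Sigma_j\|\log(n^2/\delta)}\qquad\text{for all }j .
\]
Then the sample is $(K,1)$-separated with probability at least $1-\delta$. On this event the tournament has $\E[\tau_i\mid X_1,\dots,X_n]\le2^Ki$ for all $i\le n_1$.
\end{corollary}

A component with covariance $\sigma^2I$ concentrates near a sphere of radius $\sigma\sqrt d$. The corollary asks an anomaly to lie only $O(\sigma\sqrt{\log n})$ beyond that sphere. This is the order by which the normal observations themselves overshoot it. The components need not be separated from each other, nothing is estimated, and $d$ may be arbitrarily larger than $n$.

To see where the factor $2^K$ comes from, put equal mass on the $2^K$ points of a finite Cantor set. Seen from any one of them, the others form $K$ clusters, one at each scale, and each cluster is farther away than it is wide. Every point is then an equally plausible anomaly. The lower bounds for $\lambda>1$ use related configurations, in which a few heavy atoms supply the weight that (A2) demands of every cluster.

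\section{Conclusions}

We have determined the minimax risk of ranking local anomalies under Huber contamination. Dimension-free detection becomes possible when the anomalies are farther from each normal component than its diameter. At that threshold a parameter-free NN tournament is optimal. Beyond it, for components of weight at least $m$, the optimal risk follows a staircase of powers of $1/m$ and is attained by a coloring of NN balls. The DTM, $\mathrm{DTMF}_2$ and LOF can fail at any separation.

These are worst-case results, and we report no experiments. On easy samples the DTM can separate the anomalies perfectly \cite{GAR}, while our procedures still list some normal points early. In Euclidean space, the exact exponent remains open at $\lambda=\sqrt2$ and for fixed $\lambda\in(1,2^{1/4}]$.

\appendix

\section{Definitions of the Standard Scores}\label{app:def}

Let $N_k(x)$ consist of the $k$ sample points nearest to $x$, excluding $x$, and let $d_k(x)$ be the largest of their distances to $x$. The DTM of order $q\in[1,\infty)$ is
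\[
\mathrm{DTM}_q(x)=\Big(\frac1k\sum_{y\in N_k(x)}\rho(x,y)^q\Big)^{1/q},
\]
and $\mathrm{DTM}_\infty=d_k$. The cases $q=1$ and $q=\infty$ are $k$NN and $k^{\mathrm{th}}$NN. With $\bar d(x)=k^{-1}\sum_{y\in N_k(x)}\max\{d_k(y),\rho(x,y)\}$,
\[
\mathrm{LOF}(x)=\frac1k\sum_{y\in N_k(x)}\frac{\bar d(x)}{\bar d(y)},\qquad
\mathrm{DTMF}_2(x)=\frac1k\sum_{y\in N_k(x)}\frac{\mathrm{DTM}_2(y)}{\mathrm{DTM}_2(x)} .
\]
Large values of the DTM and LOF, and small values of $\mathrm{DTMF}_2$, are ranked first.

\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:fail}}

\begin{proof}
Take orthonormal vectors $e_0,\dots,e_n$, and use a different $e_i$ with $i\ge1$ for each sample point. Cluster $C_1$ has $k_0+1$ points of the form $e_i$. Cluster $C_2$ has $k_0+1$ points of the form $5\lambda^2e_0+e_i$. The anomalies have the form $5\lambda^2e_0+2\lambda e_i$. The remaining points have the form $3\lambda e_i$ and make up $C_3$.

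The diameters of $C_1,C_2,C_3$ are at most $\sqrt2,\sqrt2,3\sqrt2\lambda$. An anomaly is at distance $\alpha=\sqrt{4\lambda^2+1}$ from each point of $C_2$, and at distance more than $5\lambda^2$ from $C_1\cup C_3$. So the sample is $(3,\lambda)$-separated.

Let $k\le k_0$. The neighbors of a point of $C_1$ or $C_2$ lie in its own cluster, at distance $\sqrt2$. The neighbors of an anomaly lie in $C_2$, at distance $\alpha<2\sqrt2\lambda$. The neighbors of a point of $C_3$ lie in $C_1$, at distance $\beta=\sqrt{9\lambda^2+1}<3\sqrt2\lambda$. Thus the DTM, LOF and $\mathrm{DTMF}_2$ equal $\alpha$, $\alpha/\sqrt2$ and $\sqrt2/\alpha$ on the anomalies. On $C_3$ they take the same values with $\beta$ in place of $\alpha$. Since $\beta>\alpha$, all of $C_3$ precedes every anomaly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tour}}

\begin{lemma}\label{lem:peel}
Fix a sample and a subset $A$ of size $n_1$. Suppose that a rule selects a point of $A$ with probability at least $1/N$ from every subset that meets $A$. Then $\E\tau_j\le Nj$ for $j\le n_1$, and $\E U\le(N-1)n_1(n_1+1)/2$.
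\end{lemma}

\begin{proof}
While a point of $A$ remains, each selection falls in $A$ with conditional probability at least $1/N$. Each gap $\tau_j-\tau_{j-1}$, with $\tau_0=0$, therefore has mean at most $N$. The second claim follows from $U=\sum_j(\tau_j-j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tour}]
Two points cannot both be alive after their pair has been scanned, and every match leaves a survivor. So exactly one point survives.

Call a match \emph{mixed} if it involves an anomaly $x$ and a normal point $y$, say $y\in C_j$. Every other $y'\in C_j\cap T$ has $\rho(y,y')<\rho(x,y)$, so the pair $\{y,y'\}$ was scanned before this match. Since $y$ is still alive, $y'$ is not. Hence, if $x$ wins, no point of $C_j$ remains alive.

Let the $i$th mixed match be decided by a fair coin $\xi_i$, and use independent coins for the other matches. This does not change the law of the tournament. With probability $2^{-K}$, all of $\xi_1,\dots,\xi_K$ favor the anomaly. On this event each of the first $K$ mixed matches removes the last point of a different cluster, so there is no further mixed match. An anomaly is then eliminated only by another anomaly. If $T$ contains an anomaly, the survivor is therefore an anomaly. Lemma~\ref{lem:peel} completes the proof.
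\end{proof}

\subsection{Proof of Theorem \ref{thm:color}}

\begin{proof}
Earlier points have larger or equal radii, so the coloring rule gives, for distinct $y,y'\in T$,
\begin{equation}\label{eq:sep}
c_i(y)=c_i(y')\text{ for all }i\le\ell\quad\Longrightarrow\quad\rho(y,y')>\lambda^\ell\max\{r(y),r(y')\}.
\end{equation}

\emph{Step 1: the list is short.} The list allows $\binom{K+J-1}{J-1}$ color vectors. Fix one, and consider the balls $B(y,r(y))$ around the points $y$ that received it. Each contains at least $k$ sample points. It suffices to show that no point $z$ lies in more than $\kappa$ of these balls, since there are then at most $\kappa n/k$ of them.

If $\lambda^J\ge2$, the balls are disjoint by \eqref{eq:sep}. In the Hilbert case, suppose that $z$ lies in $s\ge2$ of them, with centers $y_i$ and radii $r_i$. By \eqref{eq:sep}, $\|y_i-y_j\|^2>\lambda^{2J}(r_i^2+r_j^2)/2$ for $i\ne j$. Summing over ordered pairs,
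\[
\lambda^{2J}(s-1)\sum_ir_i^2<\sum_{i,j}\|y_i-y_j\|^2
=2s\sum_i\|y_i-z\|^2-2\Big\|\sum_i(y_i-z)\Big\|^2\le2s\sum_ir_i^2 .
\]
Hence $\lambda^{2J}(s-1)<2s$, that is, $s<\kappa$.

\emph{Step 2: the list contains an anomaly.} Let $x$ be the first anomaly in the order on $T$, and write $G_\ell=G_\ell(x)$. These sets contain only normal points, and $c_\ell(x)\le|G_\ell|$. Each cluster has at least $k$ points, so $r(y)\le\diam(C_j)$ for $y\in C_j$. Separation gives $\rho(x,y)>\lambda r(y)$ for all normal $y$. Thus $G_1$ is empty and $c_1(x)=0$.

We claim that $\sum_\ell|G_\ell\cap C_j|\le1$ for each $j$. Suppose that the sum is positive. Let $\ell\ge2$ be the first round in which $G_\ell$ meets $C_j$, and take $y\in G_\ell\cap C_j$. Any other $y'\in C_j\cap T$ satisfies
\[
\rho(y,y')<\rho(x,y)/\lambda\le\lambda^{\ell-1}r(y).
\]
By \eqref{eq:sep}, $y'$ does not share its first $\ell-1$ colors with $y$, and so does not share them with $x$. Therefore $y'\notin G_{\ell'}$ for all $\ell'\ge\ell$. Also $c_\ell(y)\ne c_\ell(x)$, so $y\notin G_{\ell'}$ for $\ell'>\ell$. This proves the claim.

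Summing over $j$ gives $c_2(x)+\dots+c_J(x)\le K$, so $x$ is on the list. Lemma~\ref{lem:peel} now applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:robust}}

\begin{proof}
Let $x\in T$. The probability that $x$ is retained and none of the deleted points is retained is at least
\[
\frac1{t+1}\Big(1-\frac1{t+1}\Big)^t\ge\frac1{e(t+1)} .
\]
On this event the two preceding proofs apply to the retained set. In particular, $r(y)\le\diam(C_j)$ still holds for radii computed on the whole sample. So $x$ is selected with conditional probability at least $2^{-K}$ or $1/N$, respectively. Apply Lemma~\ref{lem:peel} with $A=\{x\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:K}}

All lower bounds use one family of models. Let $Y$ be a finite set of \emph{candidates}, and let $Q$ be a distribution with $Q(Y)=0$. For $x\in Y'\subseteq Y$ and $p\ge\varepsilon$ with $|Y'|p\le1/2$, consider the model
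\begin{equation}\label{eq:family}
P_1=\delta_x,\qquad(1-\varepsilon)P_0=p\sum_{y\in Y'\setminus\{x\}}\delta_y+\big(1-\varepsilon-(|Y'|-1)p\big)Q .
\end{equation}
The coefficient of $Q$ is at least $1/2$.

\begin{lemma}\label{lem:lower}
Suppose that $N=|Y|\ge2$ and that a class $\cP$ contains all the models \eqref{eq:family}. Then every procedure has $\sup_\cP R\ge\Psi(N)/32$. If $N\varepsilon\le1/2$, it also has $\sup_\cP R\ge(N-1)\varepsilon/(2(1-\varepsilon))$.
\end{lemma}

\begin{proof}
Fix $Y'$ and $p$, and put $N'=|Y'|$. Write $\mathbb P_x$ and $\E_x$ for the model in which $x$ is anomalous. Counting only the normal points that lie in $Y'$,
\[
\sum_{x\in Y'}\E_xU\ge\varepsilon p\sum_{i\ne j}\ \sum_{\substack{x,y\in Y'\\ x\ne y}}\mathbb P_x\big(j\text{ precedes }i\mid X_i=x,\ X_j=y\big).
\]
Pair the term $(i,j,x,y)$ with the term $(j,i,y,x)$. The two terms condition on the same values of $X_i$ and $X_j$, and they concern complementary events. The laws of one observation under $\mathbb P_x$ and $\mathbb P_y$ are at total variation distance $p-\varepsilon$. So the two probabilities sum to at least $1-n(p-\varepsilon)$. There are $n(n-1)N'(N'-1)/2$ pairs, and averaging over $x$ gives
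\begin{equation}\label{eq:lecam}
\sup_\cP R\ge\frac{(N'-1)p}{2(1-\varepsilon)}\big(1-n(p-\varepsilon)\big).
\end{equation}
The second claim is the case $Y'=Y$, $p=\varepsilon$.

For the first claim, take $p=\max\{\varepsilon,1/(2n)\}\le1/4$ and $N'=\min\{N,\lfloor1/(2p)\rfloor\}\ge2$. Then \eqref{eq:lecam} is at least $N'p/8$. Finally, $N'p\ge\min\{Np,1/4\}$ and $p\ge(\varepsilon+1/n)/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
(a) Group the normal observations by the component that generated them. The sample is then $(K,1)$-separated almost surely. Apply Theorem~\ref{thm:tour} and Lemma~\ref{lem:peel} conditionally on the sample, and use
\[
\E[n_1(n_1+1)]=n(n-1)\varepsilon^2+2n\varepsilon .
\]

(b) Let $Z=\{\sum_{i=1}^Ky_i3^i:y_i\in\{0,1\}\}$, $Y=Z\setminus\{0\}$ and $Q=\delta_0$. Given $x\in Y$, group the other points of $Z$ by the largest index $h$ at which their digits differ from those of $x$. Group $h$ has diameter $(3^h-3)/2$, and its distance from $x$ is at least $3^h-(3^h-3)/2=(3^h+3)/2$. There are $K$ groups, so the models \eqref{eq:family} belong to $\cP_K$. Apply Lemma~\ref{lem:lower} with $N=2^K-1$.

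(c) Let $e_0,\dots,e_n$ be orthonormal, $Y=\{e_1,\dots,e_n\}$ and $Q=\delta_{e_0}$. All distances equal $\sqrt2$, so the models \eqref{eq:family} satisfy (A1) with one component for every $\lambda<1$. Lemma~\ref{lem:lower} gives the bound $\Psi(n)/32=1/32$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stair}}\label{app:stair}

For the lower bound we need candidates that remain plausible under (A2). An \emph{anchored configuration} consists of a finite set $Y$ and a list of $M$ points outside $Y$, called anchors, with repetitions allowed. We require that for every $x\in Y$:
\begin{itemize}
\item $Y\setminus\{x\}$ can be split into groups, with a different entry of the list attached to each group;
\item each group together with its anchor forms a set $C$ with $\rho(x,y)>\lambda\diam(C)$ for all $y\in C$.
\end{itemize}

\begin{lemma}\label{lem:anchor}
If a space contains an anchored configuration with $|Y|\ge2$ and $M\le1/(2m)$, then every procedure on that space has $\sup_{\cP_{m,\lambda}}R\ge\Psi(|Y|)/32$.
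\end{lemma}

\begin{proof}
Let $Q$ be uniform on the list. In the model \eqref{eq:family}, form one component from each entry of the list, together with the points of $Y'$ in its group, if any. Its weight is at least $1/(2M)\ge m$. An unused entry gives a component of diameter zero at positive distance from $x$. So (A0)--(A2) hold, and Lemma~\ref{lem:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
\emph{Step 1: upper bound.} Take $m_0\le1/2$, so that $n\ge6$. Let $E$ be the event that each component generates at least $k=\lceil mn/4\rceil$ observations. On $E$, Theorem~\ref{thm:color} applies with
\[
N\le\kappa\,\frac4m\,(K+1)^{J-1}\le\kappa\,2^{J+1}m^{-J},
\]
where $\kappa=1$. As in the proof of Theorem~\ref{thm:K}(a), the contribution of $E$ to the risk is at most
\[
\frac{N}{1-\varepsilon}\Big(\frac\varepsilon2+\frac1{n-1}\Big)\le3N(\varepsilon+1/n).
\]

To bound the contribution of $E^c$, condition on two given observations being normal and anomalous. Among the other $n-2$, the count from each component is binomial with mean at least $(n-2)(1-\varepsilon)m\ge mn/2$. By Chernoff's bound it is below $mn/4$ with probability at most $e^{-mn/16}$. Since $mn\ge32\log(1/m)$, the contribution of $E^c$ is at most
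\[
m^{-1}e^{-mn/16}\le e^{-mn/32}\le32/(mn).
\]
Together with $R\le1$, this proves the upper bound.

\emph{Step 2: lower bound for $J=1$.} Let $L=\lfloor1/(2m)\rfloor$. On the real line, take anchors $b(\lambda+2)$ and candidates $b(\lambda+2)+1$, for $b\in[L]=\{1,\dots,L\}$. Each candidate and its anchor form a set of diameter $1$, at distance at least $\lambda+1$ from every other candidate. Lemma~\ref{lem:anchor} applies with $|Y|=L$. This construction works for every $\lambda$.

\emph{Step 3: the space for $J\ge2$.} Put $\mu=2^{1/(J-1)}$. The definition of $J$ gives $\lambda<\mu\le2$. The candidates are the triples
\[
(u,v_1,v_2)\in Y=[L]^{J-2}\times[L]\times[L].
\]
Let $h(u,u')$ be the largest index at which $u$ and $u'$ differ, with $h(u,u)=0$. Join distinct candidates $(u,v_1,v_2)$ and $(u',v_1',v_2')$ by an edge of length
\[
\begin{cases}\mu^{h(u,u')}&\text{if }v_1=v_1'\text{ or }v_2=v_2',\\ \mu^{h(u,u')+1}&\text{otherwise.}\end{cases}
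\]
These lengths lie in $[1,2]$, so they satisfy the triangle inequality. Add two kinds of vertices.
\begin{itemize}
\item For each of the coordinates $u_1,\dots,u_{J-2},v_1$ and each $b\in[L]$, a \emph{far} vertex is joined by edges of length $1$ to the candidates whose value in that coordinate is $b$.
\item For each of the coordinates $v_1,v_2$ and each $b\in[L]$, a \emph{near} vertex is joined in the same way by edges of length $1/\mu$.
\end{itemize}

Let $\rho$ be the shortest-path metric. A two-edge path through a far vertex has length $2$. A two-edge path through a near vertex has length $2/\mu=\mu^{J-2}$, and its ends agree in $v_1$ or in $v_2$. Neither is shorter than the direct edge. So the distances between candidates are the edge lengths above. It follows that a candidate is at distance at least $2$ from every far vertex not adjacent to it, and at least $1$ from every near vertex not adjacent to it.

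The list of anchors contains each near vertex once and each far vertex three times. Thus $M\le3JL$.

\emph{Step 4: the groups.} Fix $x=(u,v_1,v_2)$, and split the other candidates $(u',v_1',v_2')$ as follows. Diameters and distances below include the anchor.
\begin{enumerate}
\item[(i)] Suppose that $u'=u$ and exactly one of $v_1',v_2'$ differs from its value in $x$. The candidate forms a group by itself. Its anchor is the near vertex for the differing coordinate and its new value. The diameter is at most $1/\mu$, and the distance from $x$ is at least $1$.
\item[(ii)] For $b\ne v_1$, the candidates with $u'=u$, $v_1'=b$ and $v_2'\ne v_2$ form a group. Its anchor is the far vertex for the coordinate $v_1$ and the value $b$. The diameter is at most $1$, and the distance from $x$ is at least $\mu$.
\item[(iii)] For $1\le h\le J-2$ and $b\ne u_h$, split the candidates with $h(u,u')=h$ and $u_h'=b$ into
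\[
\{v_1'=v_1\},\qquad\{v_1'\ne v_1,\ v_2'=v_2\},\qquad\{v_1'\ne v_1,\ v_2'\ne v_2\}.
\]
Attach to them the three copies of the far vertex for the coordinate $u_h$ and the value $b$. Members of these groups agree in $u_h',\dots,u_{J-2}'$. So the first two groups have diameter at most $\mu^{h-1}$ and distance at least $\mu^h$ from $x$. The third has diameter at most $\mu^h$ and distance at least $\mu^{h+1}$, where we use $\mu^{h+1}\le2$ for the anchor.
\end{enumerate}
No entry of the list is used twice. In each case the distance is at least $\mu$ times the bound on the diameter, and $\mu>\lambda$. So this is an anchored configuration.

Take $m_0\le1/(12J)$ and $L=\lfloor1/(6Jm)\rfloor\ge2$. Then $M\le1/(2m)$ and $|Y|=L^J\ge(12Jm)^{-J}$, and Lemma~\ref{lem:anchor} gives the lower bound. A metric space with $d$ points embeds isometrically in $(\R^d,\|\cdot\|_\infty)$ by $x\mapsto(\rho(x,z))_z$.

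\emph{Step 5: the case $\lambda=1$.} Steps 3 and 4 are then valid for every $J\ge2$. Take $L=2$ and $J=\lfloor1/(12m)\rfloor$ to get the lower bound. The upper bound follows from Theorem~\ref{thm:K}(a) with $K=\lfloor1/m\rfloor$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:euc}}

\begin{proof}
The upper bound is Step 1 of Appendix~\ref{app:stair}, with $J=J_{\mathrm E}$ and $\kappa$ from Theorem~\ref{thm:color}. For the lower bound, it suffices by Lemma~\ref{lem:anchor} to find, for every $L\ge2$, a Euclidean anchored configuration with $L^{J'}$ candidates and at most $C_\lambda L$ anchors. We then take $L=\lfloor1/(2C_\lambda m)\rfloor$. Step 2 of Appendix~\ref{app:stair} gives $J'=1$ for all $\lambda$. Below, all vectors denoted $e$ or $f$ with different labels are orthonormal.

\emph{Step 1: $J'=2$ for $\lambda<\sqrt2$.} The candidates are $e_v+f_w$ for $v,w\in[L]$. The anchors are $e_b$, $f_b$ and $2e_b$ for $b\in[L]$. Fix $x=e_v+f_w$.

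For $b\ne v$, attach $e_b$ to the single candidate $e_b+f_w$. For $b\ne w$, attach $f_b$ to the single candidate $e_v+f_b$. These sets have diameter $1$ and distance $\sqrt2$ from $x$. For $b\ne v$, attach $2e_b$ to the group $\{e_b+f_{w'}:w'\ne w\}$. This set has diameter $\sqrt2$ and distance $2$ from $x$. The ratio is $\sqrt2>\lambda$ in every case.

\emph{Step 2: $\lambda$ close to $1$.} Put
\[
\theta=\lambda^2-1,\quad\xi=\theta^{1/3},\quad s=1+(1+2\xi)\theta,\quad\beta=2\theta/\sqrt\xi,\quad\ell=\lfloor\log_s(2-2\xi)\rfloor .
\]
As $\lambda\downarrow1$, both $\ell$ and $J_{\mathrm E}$ are asymptotic to $(\log2)/\theta$, and $\beta^2\ell=O(\theta^{2/3})$. So we may assume that $\ell\ge1$ and $\beta^2\ell\le\xi$. We construct a configuration with $J'=\ell$.

Let $\alpha_1=s$, and $\alpha_i=s^i-s^{i-1}$ for $i\ge2$. The candidates are
\[
\phi(y)=\sum_{i=1}^\ell\big(\sqrt{\alpha_i}\,e_{(y_i,\dots,y_\ell)}+\beta f_{i,y_i}\big),\qquad y\in[L]^\ell .
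\]
They all have squared norm $\nu=s^\ell+\beta^2\ell\le2-\xi$. If $y$ and $y'$ differ exactly on a non-empty index set $I$, and $h=\max I$, then
\[
\|\phi(y)-\phi(y')\|^2=2s^h+2\beta^2|I| .
\]
For such an $I$, put $D_I=2s^{h-1}+2\beta^2|I|$, so that $2\le D_I<4$. Let $\gamma_I>0$ solve
\[
\nu+\gamma_I^2-2\beta\gamma_I=D_I .
\]
Since $D_I-\nu\ge\xi$, we have $\gamma_I\ge\sqrt\xi$. The anchors are $z_{I,b}=\gamma_If_{h,b}$ for non-empty $I\subseteq[\ell]$ and $b\in[L]$. There are at most $2^\ell L$ of them.

Fix $x\in[L]^\ell$. For each $I$ and each $b\ne x_h$, form a group from the $\phi(y)$ such that $y$ differs from $x$ exactly on $I$ and $y_h=b$. Attach $z_{I,b}$ to it. Two members differ only within $I\setminus\{h\}$, and each member is at squared distance $D_I$ from the anchor. So the squared diameter is at most $D_I$. For a member $\phi(y)$,
\[
\frac{\|\phi(x)-\phi(y)\|^2}{D_I}=1+\frac{s^{h-1}(s-1)}{s^{h-1}+\beta^2|I|}\ge1+\frac{(1+2\xi)\theta}{1+\xi}>\lambda^2 .
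\]
For the anchor, since $x_h\ne b$,
\[
\|\phi(x)-z_{I,b}\|^2=\nu+\gamma_I^2=D_I+2\beta\gamma_I\ge D_I+4\theta>\lambda^2D_I .
\]
This is an anchored configuration with $L^\ell$ candidates, and $\ell/J_{\mathrm E}\to1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}

\begin{proof}
Put $u=\log(n^2/\delta)$. Condition on the component of every observation and on the positions of the anomalies. For a component $\mathcal N(\mu,\Sigma)$, write $a=\sqrt{\tr\Sigma}$ and $b=\sqrt{u\|\Sigma\|}$. The Frobenius norm satisfies $\|\Sigma\|_F\sqrt u\le ab$.

By \cite[Lemma 1]{LM}, for $g\sim\mathcal N(0,\Sigma)$ each of the events
\[
\|g\|^2>\tr\Sigma+2\|\Sigma\|_F\sqrt u+2\|\Sigma\|u,\qquad\|g\|^2<\tr\Sigma-2\|\Sigma\|_F\sqrt u
\]
has probability at most $e^{-u}$. Let $y,y'$ be distinct observations from this component, let $x$ be an anomaly, and put $v=\|x-\mu\|$. Using also the Gaussian tail bound, each of the inequalities
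\[
\|y-y'\|^2\le2(a^2+2ab+2b^2),\qquad\|y-\mu\|^2\ge a^2-2ab,\qquad\langle x-\mu,y-\mu\rangle\le\sqrt2\,vb
\]
fails with probability at most $e^{-u}$. Over all components there are at most $\binom n2+n\le n^2$ such inequalities. So they all hold with probability at least $1-\delta$.

On this event, $v>a+5b$ gives $v-\sqrt2\,b>a+3b$, and therefore
\[
\|x-y\|^2\ge(v-\sqrt2\,b)^2-2b^2+a^2-2ab>2a^2+4ab+7b^2\ge2(a^2+2ab+2b^2).
\]
The right side bounds the squared diameter of the observations from this component. The sample is thus $(K,1)$-separated, and Theorem~\ref{thm:tour} applies.
\end{proof}

\end{document}
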